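# Sample Complexity of Learning Stationary Ergodic Tasks from Wide Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convolutional neural network (CNN) trained on windows of jointly stationary signals can be executed on signals of any size. We determine how many independent windows are needed to approach the best possible predictor. We consider all jointly stationary ergodic tasks on $\mathbb Z^d$ with square-integrable outputs and minimum mean squared error at most $\sigma^2$. Nothing is assumed about mixing, smoothness, or the receptive field of the optimal predictor. The number of windows is fixed while their width grows, so the width at which a guarantee takes effect may depend on the task. For fixed $\delta$ and $\epsilon\to0$, we prove that excess error $\epsilon$ with confidence $1-\delta$ takes
$$(1+o(1))\,\frac{\sigma}{2\sqrt\epsilon}\,\ln\frac1\delta$$
windows. Learners that converge to the minimizer of the average training loss need at least order $1/\epsilon$ windows when $\delta<1/2$. The optimal number is attained by a gated combination of CNNs trained to global optimality, and a single CNN comes within a factor of two. The lower bound holds even for white noise inputs. For bounded outputs and linear read-outs of fixed CNN features, we also prove an oracle inequality for $m$ windows of any width, with a remainder of optimal order $1/m^2$.

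## I. Introduction

How many labeled scenes does it take to learn a spatial task? A radar recording or a weather simulation contains a great many pixels, but they are not independent examples. They share conditions that the input does not reveal, such as a calibration error that drifts slowly. A large model can fit these conditions and then perform well on the whole scene, including the parts that were held out. Only a new scene exposes the mistake, and new scenes are often the expensive part of a dataset.

Convolutional neural networks (CNNs) make it possible to work with scenes of limited size. Owerko, Kanatsoulis, Bondarchuk, Bucci, and Ribeiro [1] model the input and output of a task as jointly stationary signals. They bound the mean squared error (MSE) of a CNN on the whole space by its expected MSE on a window, plus terms due to padding. This supports training on small instances of multi-agent problems and deploying on much larger ones [1], [2]. However, the bound concerns the expected loss of a given network. It does not say how many windows must be collected, or whether a larger network with a wider receptive field would do better.

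Learning theory answers such questions when the dependence is controlled, for example by mixing coefficients [3], [4]. Without such control, Nobel [5] showed that no regression method is consistent for all ergodic processes when it sees one trajectory. Related impossibility results are collected in [6]. Consistency can be recovered by restricting the label noise [7] or by supplying labels throughout deployment [8]. For several trajectories, Tu, Frostig, and Soltanolkotabi [9] obtain sharp rates for linear models with martingale noise. These works do not determine the accuracy that a given number of scenes can deliver on an arbitrary ergodic task.

In this paper we determine that accuracy for wide windows, including the leading constant. One might expect that each window counts as one sample in the worst case, so that $m$ windows give an excess MSE of order $1/m$. The correct order is $1/m^2$. A real pattern appears in every sufficiently wide window. A spurious pattern averages to zero across windows, and its strength is limited by the noise level $\sigma$. It can therefore appear with strength $\gamma$ in at most about a fraction $\sigma/(\sigma+\gamma)$ of the windows. Requiring all windows to agree removes spurious patterns of strength about $\sigma/m$, whereas averaging only reaches $\sigma/\sqrt m$.

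Agreement across independent runs or groups is a familiar idea in convergence diagnostics [10] and maximin estimation [11]. Our comparison of nested fits is in the spirit of Lepski's method [12]. The lower bound shares with [5], [6] the idea of misleading a learner at infinitely many scales, and it uses a category argument for cocycles of the kind found in [13]. To our knowledge, the rate and its constant are new. Our contributions are the following.

**(C1)** Determine the asymptotically exact number of wide windows needed to learn every ergodic task under the MSE, and the number needed to estimate the optimal MSE.

**(C2)** Give a training procedure that attains both numbers without knowing the mixing rate or the required network size.

**(C3)** Prove matching lower bounds for all learners, and a quadratically larger one for learners that pool their windows.

**(C4)** Prove an oracle inequality at every window width, for bounded outputs and linear read-outs of fixed features.

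## II. Learning Stationary Tasks from Windows

A *task* is the law of a pair of random signals $(X,Y)$ indexed by $t\in\mathbb Z^d$, with values in fixed Euclidean spaces. Let $(T^tx)(s)=x(s+t)$ denote the shift. A *model* is a measurable map $\Phi$ between signals that commutes with all shifts. For odd $B$, let $\mathcal C_B$ be the cube of width $B$ centered at the origin. Following [1], we measure performance on the whole space by
$$\mathcal L_\infty(\Phi)=\lim_{B\to\infty}\frac1{B^d}\sum_{t\in\mathcal C_B}\mathbb E|\Phi(X)(t)-Y(t)|^2 .$$
The following subsections describe the tasks, the networks, and the main result.

### A. Jointly Stationary Ergodic Signals

The signals are *jointly stationary* if their joint law is invariant under shifts. They are *ergodic* if, in addition, every shift-invariant event has probability zero or one. For a stationary signal $U$ we write $\|U\|^2=\mathbb E|U(0)|^2$, and we abbreviate $\Phi(X)$ to $\Phi$. Thus $\mathcal L_\infty(\Phi)=\|Y-\Phi\|^2$.

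The best model is $\Phi^*(X)(t)=\mathbb E[Y(t)\mid X]$, which may use the entire input. Let $\mathcal L^*=\mathcal L_\infty(\Phi^*)$ and $\xi=Y-\Phi^*$. The *excess loss* of a model is
$$\mathcal E(\Phi)=\mathcal L_\infty(\Phi)-\mathcal L^*=\|\Phi-\Phi^*\|^2. \tag{1}$$

**Assumption 1.** The signals $X$ and $Y$ are jointly stationary and ergodic.

This holds for any simulator that applies a shift-equivariant map to independent, identically distributed (i.i.d.) noise. It imposes no rate on the convergence of spatial averages.

**Assumption 2.** The output satisfies $\|Y\|<\infty$, and $\mathcal L^*\le\sigma^2$ for a given $\sigma>0$.

For scalar outputs in $[0,1]$, one can always take $\sigma=1/2$.

### B. Convolutional Neural Networks

We train networks from classes $\mathcal H_1\subset\mathcal H_2\subset\cdots$ of increasing size.

**Assumption 3.** The models in $\mathcal H_k$ have uniformly bounded outputs and receptive radius at most $k$. For each input, their outputs depend continuously on a parameter in a compact metric space. Moreover, $\min_{\Phi\in\mathcal H_k}\mathcal E(\Phi)\to0$ as $k\to\infty$.

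This is a choice of architecture and does not restrict the task. For example, take multichannel ReLU CNNs with biases and a clipped linear output layer. Let $\mathcal H_k$ contain those whose depth, channel count, receptive radius, parameter magnitudes, and clipping level are at most $k$. Bounded continuous functions of finitely many pixels are dense in $L^2$, and these networks approximate them uniformly on compact sets [14]. Hence this one sequence of classes works for every task.

### C. Counting Windows

A *window of width $B$* consists of $Y$ on $\mathcal C_B$ and $X$ on $\mathcal C_{3B}$. The margin lets us evaluate $\mathcal H_1,\dots,\mathcal H_B$ without padding. The data are $m$ windows, cut from independent copies $(X^i,Y^i)$ of the task. We write
$$\langle U,V\rangle_i=\frac1{B^d}\sum_{t\in\mathcal C_B}U^i(t)\cdot V^i(t),\qquad \|U\|_i^2=\langle U,U\rangle_i .$$
The index $i=0$ refers to a further independent copy, on which the model is deployed.

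A *learner* specifies, for each $B$, a possibly randomized map from the data to a model. It *fails* if the excess loss of that model exceeds $\epsilon$. A *loss estimator* instead returns an interval of length at most $\epsilon$, and fails if the interval misses $\mathcal L^*$. Such an interval shows what loss any model, however large, could reach.

**Definition 1.** A learner or loss estimator is *$(\epsilon,\delta)$-accurate* on a set of tasks if, for every task in the set,
$$\limsup_{B\to\infty}\mathbb P(\text{failure})\le\delta .$$
Let $m_{\rm learn}(\epsilon,\delta)$ be the smallest $m$ for which some learner is $(\epsilon,\delta)$-accurate on all tasks satisfying Assumptions 1 and 2. Define $m_{\rm loss}(\epsilon,\delta)$ in the same way for loss estimators.

The procedure and the number of windows are the same for all tasks. The width at which the guarantee takes effect is not.

**Theorem 1.** *Fix $d\ge1$, $\sigma>0$, and $\delta\in(0,1)$. As $\epsilon\to0$,*
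$$m_{\rm learn}(\epsilon,\delta)=(1+o(1))\frac{\sigma}{2\sqrt\epsilon}\ln\frac1\delta,\qquad m_{\rm loss}(\epsilon,\delta)=(1+o(1))\frac{\sigma}{\sqrt\epsilon}\ln\frac1\delta . \tag{2}$$
*Moreover, for every $\epsilon>0$,*
$$m_{\rm learn}(\epsilon,\delta)\le 2+\frac{\ln(1/\delta)}{\ln(1+2\sqrt\epsilon/\sigma)}. \tag{3}$$

The proof is in Appendix A. Neither the dimension nor the complexity of $\Phi^*$ appears in the result. For example, on any ergodic task with outputs in $[0,1]$, ten sufficiently wide windows give excess loss at most $0.01$ with confidence $95\%$.

Two boundary cases put the theorem in context. First, suppose that $Y$ is an equivariant function of an ergodic input, so that $\mathcal L^*=0$. Then one window suffices: use the first class whose training loss is at most $\epsilon/2$, and apply the uniform convergence (9) below. Equivariance is thus a much stronger hypothesis than joint stationarity.

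Second, ergodicity cannot be dropped. Let $X$ be a constant signal with a uniform value in $\{1,\dots,N\}$, and let $Y=\pm\sigma$ be an unknown function of that value. At any width, the windows reveal at most $m$ of the $N$ signs, and $N$ can be arbitrarily large.

## III. Training by Replication

The procedure trains on one window and uses the others to check that each training loss can be reproduced. It has a resolution $\gamma>0$ and a small tolerance $\eta>0$.

### A. Choosing the Network Size

1. For $l=1,\dots,B$, let $\Phi_l$ be a measurably chosen minimizer of $\|Y-\Phi\|_1^2$ over $\mathcal H_l$. Denote the minima by $\ell_1\ge\dots\ge\ell_B$.
2. Say that level $l$ *replicates* if $\|Y-\Phi_l\|_i^2\le\ell_l+2\eta$ for every $i=2,\dots,m$. Let $\tau$ be the largest level such that $1,\dots,\tau$ all replicate. Set $\tau=1$ if there is none.
3. Let $a$ be the smallest level with $\ell_a\le\ell_\tau+\gamma^2+5\eta$.

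The network $\Phi_\tau$ may have fitted a weak spurious pattern that all the windows happen to share. The last step retreats far enough to remove such a pattern with high probability.

### B. Deployment

The improvement from $\Phi_a$ to $\Phi_\tau$ may also be real. We hedge by moving halfway, after a check that uses only the deployment input. Put $\zeta=9\eta+2\sqrt{3\eta(\gamma^2+8\eta)}$. Call a level $l\in[a,\tau]$ *admissible* if
$$\Big|\,\|\Phi_l-\Phi_j\|_0^2-(\ell_j-\ell_l)\Big|\le\zeta\qquad\text{for all }a\le j\le l. \tag{4}$$
Level $a$ is always admissible. Let $b$ be the largest admissible level, and predict $\Psi=(\Phi_a+\Phi_b)/2$ on $\mathcal C_B$.

Any such rule $\Psi$ for one window becomes a model when we average over the positions of the window:
$$\hat\Phi(X)(t)=\frac1{B^d}\sum_{s\in\mathcal C_B}\Psi(T^{t-s}X)(s). \tag{5}$$
Here $\hat\Phi$ is a gated combination of CNNs with a finite receptive field. By Jensen's inequality and stationarity, every model $\Phi$ satisfies
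$$\|\hat\Phi-\Phi\|^2\le\mathbb E_0\|\Psi-\Phi\|_0^2, \tag{6}$$
where $\mathbb E_0$ averages over the deployment signal only.

**Theorem 2.** *Let $m\ge2$ and $\gamma,\alpha>0$. There is a tolerance $\eta>0$, depending only on $\gamma$ and $\alpha$, with the following property. Under Assumptions 1–3, with probability at least $1-(1+\gamma/\sigma)^{-(m-1)}-o(1)$ as $B\to\infty$,*
$$\ell_\tau-\alpha\le\mathcal L^*\le\ell_\tau+\gamma^2+\alpha,\qquad \mathcal E(\Phi_a)\le\gamma^2+\alpha,\qquad \mathcal E(\hat\Phi)\le\frac{\gamma^2}4+\alpha .$$

The proof is in Appendix B. The single CNN $\Phi_a$ thus reaches excess loss $\epsilon$ with asymptotically twice the optimal number of windows. The proof also shows which width is sufficient. A single window should be representative for the first class that contains an $\eta$-optimal network. Nothing is required of the larger classes, and the procedure does not need to know which class this is.

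## IV. Tasks with a Hidden Association

The lower bounds come from a simple form of association uncertainty. The input determines $q$ candidate outputs, and a hidden index selects the true one. The index changes across space on an infinite sequence of scales. At suitable widths, it is almost constant within each window. If a candidate is absent from all $m$ windows, the learner cannot tell whether it is impossible or was missed by chance. Missing it has probability about $e^{-m/q}$, and the two explanations have optimal models about $\sigma/q$ apart.

### A. Arbitrary Learners

Let $\mathcal T$ be the set of weakly mixing tasks in which $X$ consists of i.i.d. fair signs and $Y$ takes values $\pm\sigma$. Weak mixing means that the shifts have no nonconstant joint eigenfunction, and it implies ergodicity. These tasks therefore satisfy Assumptions 1 and 2. Any additional channels can be set to zero.

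**Theorem 3.** *Let $J\ge1$ be an integer, let $q>2J$ be even, and put $\kappa=\frac{q-2J}{q(q-J)}$. Suppose that a procedure with $m$ windows is $(\epsilon,\delta)$-accurate on $\mathcal T$. Assume $2\sqrt\epsilon<\sigma\kappa$ if it is a learner, and $\sqrt\epsilon<\sigma\kappa$ if it is a loss estimator. Then*
$$\delta\ge\frac J{J+1}\Big(1-\frac1{q-J}\Big)^m. \tag{7}$$

The proof is in Appendix D. The input law is known, so unlabeled data cannot help, and the learner may return any measurable model.

The proof uses accuracy only on tasks obtained from weakly mixing finite extensions of the input. By theorems of Rudolph [15] for $d=1$ and Kammeyer [16] for $d\ge2$, such an extension is isomorphic to an i.i.d. field. Hence (7) also holds for tasks produced by shift-equivariant simulators driven by i.i.d. noise. Our proofs do not rely on this observation.

### B. Pooled Training

The usual training objective is the average loss over all windows. We describe its limiting behavior as follows. Let the inputs be i.i.d. fair signs, and label window $i$ by a fixed $\pm\sigma$-valued model $\varphi_i$ with a finite receptive field. Call a learner *pooling* if, for every such choice, its output $\hat\Phi$ satisfies $\|\hat\Phi-\frac1m\sum_i\varphi_i\|\to0$ in probability as $B\to\infty$.

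The limit is the minimizer of the average of the $m$ losses. In particular, minimizing the average training loss over $\mathcal H_{k(B)}$ is pooling if $k(B)\to\infty$ slowly enough. This follows from (9) and a diagonal argument over the countably many choices of the $\varphi_i$.

**Theorem 4.** *Let $R_1,\dots,R_m$ be independent fair signs. If a pooling learner is $(\epsilon,\delta)$-accurate on $\mathcal T$, then*
$$\delta\ge\mathbb P\Big(\frac\sigma m\Big|\sum_iR_i\Big|>\sqrt\epsilon\Big).$$
*For fixed $\delta<1/2$ and $\epsilon\to0$, this forces $m\ge(1-o(1))z^2\sigma^2/\epsilon$, where $z$ is the $1-\delta/2$ quantile of the standard normal law.*

This is also proved in Appendix D. Pooling needs quadratically more windows than replication.

## V. Windows of a Given Width

When a single window is noisy, averaging is useful. We now combine its benefit with the $1/m^2$ rate in a bound that holds at every width. In this section $Y(t)\in[0,1]$, and we train a linear read-out of fixed features. Let $\phi_1,\phi_2,\dots$ be bounded scalar models, such as channels of pretrained CNNs, where $\phi_k$ has receptive radius at most $k$. Let $V_k$ be the span of the first $k$ features, with $V_0=\{0\}$.

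Give the $mB^d$ training pixels the inner product $\langle\cdot,\cdot\rangle_*=\frac1m\sum_{i=1}^m\langle\cdot,\cdot\rangle_i$. Let $P_l$ be the orthogonal projection onto the evaluations of $V_l$. Let $\Pi_i$ set all windows other than $i$ to zero, and define the seminorm
$$s_l(w)^2=\sum_{i=1}^m\|P_l\Pi_iw\|_*^2 .$$
Given a deployment window, let $\bar k$ be the largest $l\le B$ such that $\|g\|_i\le2\|g\|_*$ for all $g\in V_l$ and $i=0,\dots,m$. This level depends only on the inputs. Select
$$\hat l\in\arg\min_{0\le l\le\bar k}\Big\{\|Y-P_lY\|_*^2+\lambda\,s_l(Y-P_lY)^2\Big\},\qquad\lambda=256\ln(2m).$$
By the choice of $\bar k$, the fit $P_{\hat l}Y$ extends uniquely to the deployment window. Clip it to $[0,1]$ and apply (5) to obtain $\hat\Phi$. The penalty is a multiple of a cluster-robust variance estimate [17], as in the selection criterion of [18].

The bound involves three quantities, none of which the learner knows:
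$$\mathcal A_k=\min_{g\in V_k}\mathcal E(g),\qquad v_k=\mathbb E\sup_{g\in V_k,\ \|g\|\le1}\langle\xi,g\rangle_1^2,$$
$$p_k=1-\mathbb P\Big(\tfrac12\|g\|^2\le\|g\|_1^2\le2\|g\|^2\ \text{ for all }g\in V_k\Big).$$
They are the approximation error, the noise variance of one window, and the probability that one input window is unrepresentative.

**Theorem 5.** *There is an absolute constant $C$ such that, for every jointly stationary task with outputs in $[0,1]$ and all $m$ and $B$,*
$$\mathbb E\,\mathcal E(\hat\Phi)\le C\min_{k\le B}\Big\{\mathcal A_k+\frac{\ln(2m)}m\,v_k+m\,p_k\Big\}+\frac C{m^2}. \tag{8}$$

The proof is in Appendix F. The constant is large, and we have not tried to optimize it. The remainder depends neither on the number of candidate levels nor on the dependence within a window. Its order cannot be improved.

**Corollary 1.** *For $m$ windows and ergodic tasks with outputs in $[0,1]$,*
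$$\frac1{2500\,m^2}\le\inf_{\text{learners}}\ \sup_{\text{tasks}}\ \limsup_{B\to\infty}\mathbb E\,\mathcal E(\hat\Phi)\le\frac C{m^2}.$$

## VI. Conclusions

We determined how many wide windows are needed to approach the optimal MSE on every stationary ergodic task. To leading order, the number depends only on the noise level, the accuracy, and the confidence. It is attained by checking that training losses replicate on every window, and it is quadratically smaller than what pooled training requires. The results are statistical and do not address the cost of optimizing the networks. An analogue of (8) for fully trained networks remains open.

## Appendix A: Proof of Theorem 1

Put $\gamma_0=2\sqrt\epsilon$ for learning and $\gamma_0=\sqrt\epsilon$ for loss estimation. Suppose that $m-1>\ln(1/\delta)/\ln(1+\gamma_0/\sigma)$. Choose $\gamma<\gamma_0$ with $(1+\gamma/\sigma)^{-(m-1)}\le\delta$. For small enough $\alpha$, Theorem 2 gives an $(\epsilon,\delta)$-accurate procedure. This proves (3) and both upper bounds in (2).

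For the lower bounds, fix $J$ with $J/(J+1)>\delta$. For small $\epsilon$, let $q$ be the largest even integer greater than $2J$ with $\sigma\kappa>\gamma_0$. Since $\kappa\sim1/q$, we have $q\sim\sigma/\gamma_0$. Then (7) gives
$$m\ge(1-o(1))\frac\sigma{\gamma_0}\ln\frac J{(J+1)\delta}.$$
Letting $J\to\infty$ completes the proof. ∎

## Appendix B: Proof of Theorem 2

Choose $k$ with $\min_{\Phi\in\mathcal H_k}\mathcal E(\Phi)\le\eta$, and let $B\ge k$. For $i=0,\dots,m$ define
$$D_i=\sup\Big\{\big|\|U-V\|_i^2-\|U-V\|^2\big|:\ U,V\in\mathcal H_k\cup\{Y,\Phi^*\}\Big\}.$$
The functions $|U(0)-V(0)|^2$ depend continuously on a compact parameter and have an integrable envelope. By dominated convergence and compactness, they are covered by finitely many brackets of arbitrarily small $L^1$ width. Applying the $L^1$ ergodic theorem to the endpoints of the brackets gives
$$\beta:=\mathbb ED_i\to0\qquad(B\to\infty). \tag{9}$$
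Hence the event $E=\{D_1,\dots,D_m\le\eta\}$ has probability at least $1-m\beta/\eta$. On $E$, every level up to $k$ replicates, and
$$\tau\ge k,\qquad \ell_\tau\le\ell_k\le\mathcal L^*+2\eta,\qquad \mathcal E(\Phi_k)\le3\eta. \tag{10}$$

**The optimal loss.** Let $j$ be the first level with $\ell_j<\mathcal L^*-\gamma^2-3\eta$, if there is one. Both $j$ and $\Phi_j$ are determined by window 1. If $E$ holds and $j\le\tau$, then $j$ replicates, so
$$\|Y-\Phi_j\|_i^2\le\mathcal L^*-\gamma^2-\eta\le\|\xi\|_i^2-\gamma^2,\qquad i=2,\dots,m .$$
Given window 1, the events $\{\|Y-\Phi_j\|_i^2\le\|\xi\|_i^2-\gamma^2\}$ are independent. Since $\|\xi\|_i\le\sigma+\sqrt{D_i}$, Lemma 1 bounds the probability of each by $(\sigma+\sqrt\beta)/(\sigma+\gamma)$. Therefore, with probability at least
$$1-\frac{m\beta}\eta-\Big(\frac{\sigma+\sqrt\beta}{\sigma+\gamma}\Big)^{m-1},$$
the event $E$ holds and
$$\ell_\tau-2\eta\le\mathcal L^*\le\ell_\tau+\gamma^2+3\eta. \tag{11}$$
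For the rest of the proof, fix training signals with these two properties.

**The single network.** By (10) and (11), $\ell_k\le\ell_\tau+\gamma^2+5\eta$. Hence $a\le k$. For $a\le l\le k$, the network $\Phi_l$ lies in $\mathcal H_k$, so
$$\mathcal E(\Phi_l)\le\ell_a+\eta-\mathcal L^*\le\gamma^2+8\eta. \tag{12}$$

**The gated model.** Write $e_l=\Phi_l-\Phi^*$. For $a\le l\le k$, (10) and (12) give
$$\big|\|e_l-e_k\|^2-(\|e_l\|^2-\|e_k\|^2)\big|\le2\|e_k\|^2+2\|e_l\|\|e_k\|\le\zeta-3\eta .$$
Moreover, $\|e_l\|^2-\|e_k\|^2$ differs from $\ell_l-\ell_k$ by at most $2\eta$. Thus, if $D_0\le\eta$, level $k$ is admissible and $b\ge k$. In that case the parallelogram law and (4) yield
$$\begin{aligned}
\|\Psi-\Phi_k\|_0^2&=\tfrac12\|\Phi_a-\Phi_k\|_0^2+\tfrac12\|\Phi_k-\Phi_b\|_0^2-\tfrac14\|\Phi_a-\Phi_b\|_0^2\\
&\le\tfrac12(\ell_a-\ell_k)+\tfrac12(\ell_k-\ell_b)-\tfrac14(\ell_a-\ell_b)+\tfrac54\zeta\\
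&\le\tfrac14(\gamma^2+5\eta+5\zeta).
\end{aligned}$$
For every deployment input, the admissibility of $b$ gives
$$\|\Psi-\Phi_k\|_0\le\|\Phi_a-\Phi_k\|_0+\tfrac12\sqrt{\gamma^2+5\eta+\zeta}\le C_k .$$
The constant $C_k$ does not depend on $B$ or the data, because $\mathcal H_k$ is uniformly bounded. Since $\mathbb P(D_0>\eta)\le\beta/\eta$, (6) and (10) imply
$$\sqrt{\mathcal E(\hat\Phi)}\le\Big(\tfrac14(\gamma^2+5\eta+5\zeta)+C_k^2\beta/\eta\Big)^{1/2}+\sqrt{3\eta}. \tag{13}$$
Finally, $\zeta\to0$ as $\eta\to0$. Choose $\eta$ small in terms of $\gamma$ and $\alpha$, and then let $B\to\infty$. The three claims follow from (11)–(13). ∎

## Appendix C: Proof of Lemma 1

**Lemma 1.** *For every fixed model $\Phi$ and all $\gamma,\sigma>0$,*
$$\mathbb P\big(\|Y-\Phi\|_1^2\le\|\xi\|_1^2-\gamma^2\big)\le\frac{\mathbb E\max(\|\xi\|_1,\sigma)}{\sigma+\gamma}.$$

*Proof.* Let $\Delta=\Phi-\Phi^*$ and $Z=\langle\xi,\Delta\rangle_1/\|\Delta\|_1$, with $Z=0$ if $\|\Delta\|_1=0$. Then $|Z|\le\|\xi\|_1$. Since $\Delta$ is a function of the input and $\mathbb E[\xi\mid X]=0$, we have $\mathbb EZ=0$. On the event in question, $\|\Delta\|_1>0$ and
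$$2Z\|\Delta\|_1\ge\|\Delta\|_1^2+\gamma^2\ge2\gamma\|\Delta\|_1,$$
so $Z\ge\gamma$. Now apply Markov's inequality to the nonnegative variable $Z+\max(\|\xi\|_1,\sigma)$. ∎

## Appendix D: Proof of Theorems 3 and 4

By scaling, take $\sigma=1$. Fix a procedure that is $(\epsilon,\delta)$-accurate on $\mathcal T$, and fix $\delta'>\delta$. Let $\mu$ be the law of i.i.d. fair signs on $\Omega=\{-1,1\}^{\mathbb Z^d}$. A function on $\Omega$ is *local* if it depends on finitely many coordinates. We identify a model with its output at the origin, and inner products are taken in $L^2(\mu)$.

Let $\psi=(\psi_1,\dots,\psi_n)$ be a tuple of local functions with values $\pm1$. Define the task $M(\psi)$ by drawing $R$ uniformly from $\{1,\dots,n\}$, independently of $X$, and setting
$$Y(t)=\psi_R(T^tX).$$
Its optimal model is $\bar\psi=\frac1n\sum_r\psi_r$. This task is generally not ergodic, so the procedure need not succeed on it. Lemma 2 shows that it must succeed after a suitable slow relabeling of the candidates.

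A *shuffle* is a local map $G$ from $\Omega$ to the permutations of $\{1,\dots,n\}$. With $\mathbf e_1,\dots,\mathbf e_d$ the unit vectors, put
$$\psi^G_r(x)=\psi_{G(x)r}(x),\qquad |G|=\sum_{j=1}^d\mu\big(G\circ T^{\mathbf e_j}\ne G\big).$$
Shuffles preserve $\bar\psi$. They satisfy $(\psi^G)^{G'}=\psi^{GG'}$ and $|GG'|\le|G|+|G'|$.

Call $\psi$ *stable with radius $\rho>0$* if there is a $B_0$ with the following property. For all $B\ge B_0$ and all shuffles with $|G|<\rho$, the procedure fails on $M(\psi^G)$ with probability at most $\delta'$. Each such $\psi^G$ is then stable with radius $\rho-|G|$.

**A chain of tasks.** Fix $\eta>0$. Start with $q$ constant functions, half equal to $1$ and half equal to $-1$. Let $f_n$ denote the average of the first $n$ entries of the current tuple.

For $n=q,q-1,\dots,q-J$ in turn, apply Lemma 2 to the first $n$ entries, with test functions $f_n,\dots,f_q$. Take the shuffle smaller than the current stability radii of all the longer prefixes. Those prefixes then remain stable. The step at $n$ changes neither $f_n,\dots,f_q$ nor the entries after the $n$th.

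For the final tuple, all the prefixes of lengths $q-J,\dots,q$ are therefore stable. Moreover, for $q-J<n\le q$, the increment
$$u_n=f_{n-1}-f_n=\frac{f_n-\psi_n}{n-1}$$
satisfies $|\langle u_n,f_{n'}\rangle|\le\eta$ for all $n'\ge n$.

The $q$ entries sum to zero at every point. Hence $|f_n|\le J/(q-J)$, and so $|u_n|\ge\kappa$ pointwise. Expanding squares, for $q-J<n\le n'\le q$ we obtain
$$\|f_{n-1}-f_{n'}\|^2\ge\kappa^2-4\eta,\qquad \|f_{n-1}\|^2-\|f_n\|^2\ge\kappa^2-2\eta. \tag{14}$$

The task $M_n=M(\psi_1,\dots,\psi_n)$ has optimal model $f_n$ and optimal loss $1-\|f_n\|^2$. Take $\eta$ small. For a learner, (14) shows that the optimal models are pairwise more than $2\sqrt\epsilon$ apart. For a loss estimator, it shows that the optimal losses are pairwise more than $\epsilon$ apart. In both cases, the sets $O_n$ of outputs that succeed on $M_n$ are disjoint. By stability, there is one width $B$ at which the procedure succeeds on each of these $J+1$ tasks with probability at least $1-\delta'$.

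**The tasks cannot be distinguished.** Let $R_1,\dots,R_m$ be the hidden indices of the windows, and put $N=\max(R_1,\dots,R_m,q-J)$. Given $N=j$, the output of the procedure has the same law $\nu_j$ under every $M_n$ with $n\ge j$. Let $\theta=(1-1/(q-J))^m$. For $q-J<j\le n$, the probability of $N=j$ under $M_n$ is
$$\frac{j^m-(j-1)^m}{n^m}\le1-\Big(1-\frac1j\Big)^m\le1-\theta .$$
Summing the success probabilities over $n$ and using disjointness,
$$(J+1)(1-\delta')\le\sum_n\nu_{q-J}(O_n)+(1-\theta)\sum_{j=q-J+1}^q\sum_n\nu_j(O_n)\le1+J(1-\theta).$$
Thus $\delta'\ge J\theta/(J+1)$. Letting $\delta'\downarrow\delta$ proves Theorem 3.

**Pooling learners.** Apply Lemma 2 to the pair $(1,-1)$. This gives a stable pair $(\varphi,-\varphi)$ with $|\varphi|=1$. The optimal model of $M(\varphi,-\varphi)$ is zero, and the windows are labeled by $R_i\varphi$ for independent fair signs $R_i$. Given these signs, the excess loss of a pooling learner converges in probability to $(\frac1m\sum_iR_i)^2$. Stability gives $\mathbb P(|\frac1m\sum_iR_i|>\sqrt\epsilon)\le\delta'$, and we let $\delta'\downarrow\delta$.

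Since $\mathbb P(\sum_iR_i\ne0)\ge1/2$, a fixed $\delta<1/2$ forces $m\to\infty$ as $\epsilon\to0$. The central limit theorem then gives the last claim of Theorem 4. ∎

## Appendix E: Proof of Lemma 2

**Lemma 2.** *In the setting of Appendix D, let $\psi$ be a tuple of length $n\ge2$. Let $\rho,\eta>0$, and fix finitely many local test functions. There is a shuffle $G$ with $|G|<\rho$ such that $\psi^G$ is stable and $|\langle\psi^G_n-\bar\psi,h\rangle|\le\eta$ for each test function $h$.*

*Proof.* We place the tasks $M(\psi^G)$ in a complete metric space in which a generic task is weakly mixing, and then apply Baire's theorem.

**Slow shuffles.** Divide the real line into $n!$ intervals of equal standard Gaussian measure, labeled by the permutations. Let $g_N(x)$ be the label of the interval that contains
$$Z_N(x)=N^{-d/2}\sum_{t\in\mathcal C_N}x(t).$$
The variable $Z_N$ is asymptotically Gaussian, and $Z_N\circ T^t-Z_N\to0$ in $L^2$ for each $t$. Deleting finitely many fixed terms from its sum also has a vanishing effect. Hence, for every local $h$ and every permutation $\pi$,
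$$|g_N|\to0,\qquad \mathbb E\big[h\,\mathbf 1\{g_N=\pi\}\big]\to\frac{\mathbb Eh}{n!}. \tag{15}$$

**A complete space of tasks.** To a shuffle $G$ associate the family $(\partial G)_t(x)=G(T^tx)G(x)^{-1}$. It satisfies the cocycle identity
$$c_{s+t}(x)=c_s(T^tx)\,c_t(x).$$
Give the measurable permutation-valued cocycles, modulo null sets, the metric
$$\operatorname{dist}(c,c')=\sum_{j=1}^d\mu(c_{\mathbf e_j}\ne c'_{\mathbf e_j}).$$
The cocycle identity gives $\mu(c_t\ne c'_t)\le|t|_1\operatorname{dist}(c,c')$, and it is preserved by limits in probability. The metric is therefore complete. Let $\mathcal Z$ be the closure of the set of all $\partial G$. Note that
$$\operatorname{dist}\big(\partial G,\partial(GG')\big)=|G'|. \tag{16}$$

For $c\in\mathcal Z$, the maps $\tilde T^t(x,r)=(T^tx,c_t(x)r)$ form an action of $\mathbb Z^d$ that preserves the product of $\mu$ and the uniform law. Draw $(X,\Theta(0))$ from this product, and put
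$$\Theta(t)=c_t(X)\Theta(0),\qquad Y(t)=\psi_{\Theta(t)}(T^tX).$$
This defines a stationary task $Q_c$. If $c=\partial G$, then $\Theta(t)=G(T^tX)R$, where $R=G(X)^{-1}\Theta(0)$ is uniform and independent of $X$. Hence $Q_{\partial G}=M(\psi^G)$.

All the tasks $Q_c$ have input law $\mu$, optimal model $\bar\psi$, and optimal loss $1-\|\bar\psi\|^2$. Thus the set of outputs that fail does not depend on $c$. The law of $(X,\Theta,Y)$ on a finite set is continuous in $c$ in total variation. It follows that the failure probability $\mathrm{err}_B(c)$ at width $B$ is continuous on $\mathcal Z$.

**Generic tasks are weakly mixing.** Let $F$ be the indicator of a cylinder event of $(X,\Theta)$, and define
$$w_L(F,c)=\frac1{L^{2d}}\sum_{s,t\in\mathcal C_L}\operatorname{Cov}(F\circ\tilde T^s,F\circ\tilde T^t)^2 .$$
For each positive integer $j$, the set $\{c:\inf_Lw_L(F,c)<1/j\}$ is open. We claim that it is dense.

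Take any shuffle $G$. By (15) and (16), the cocycles $\partial(Gg_N)$ converge to $\partial G$. Under $\partial(Gg_N)$ we have $\Theta(t)=G(T^tX)g_N(T^tX)R$, and given $R$ the process is stationary with a finite range of dependence. Consequently,
$$\lim_{L\to\infty}w_L\big(F,\partial(Gg_N)\big)=\big(\operatorname{Var}\mathbb E[F\mid R]\big)^2 .$$
Let $F_r(x)$ be the value of $F$ when $X=x$ and $\Theta(t)=G(T^tx)r$. This function is local. With probability tending to one, $g_N(T^tX)=g_N(X)$ at all the sites on which $F$ depends. Hence (15) gives
$$\mathbb E[F\mid R=r]=\sum_\pi\mathbb E\big[F_{\pi r}\mathbf 1\{g_N=\pi\}\big]+o(1)\ \longrightarrow\ \frac1n\sum_{r'}\mathbb EF_{r'} .$$
The limit does not depend on $r$, so the variance tends to zero. This proves the claim.

Let $\mathcal W$ be the intersection of these open dense sets over the countably many $F$ and $j$. If $\nu$ is the spectral measure of $F-\mathbb EF$, then
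$$w_L(F,c)=\iint\Big|\frac1{L^d}\sum_{t\in\mathcal C_L}e^{\mathrm i t\cdot(\omega-\omega')}\Big|^2d\nu(\omega)\,d\nu(\omega')\ge\sum_\omega\nu(\{\omega\})^2 .$$
For $c\in\mathcal W$, all these spectral measures therefore have no atoms. The centered cylinder indicators span a dense subspace of the mean-zero functions, so every eigenfunction is constant. Thus the action is weakly mixing, and $Q_c\in\mathcal T$.

**The category argument.** The sets
$$\mathcal K_{B_0}=\{c:\mathrm{err}_B(c)\le\delta'\text{ for all }B\ge B_0\}$$
are closed. They cover $\mathcal W$, because the procedure is accurate on $\mathcal T$. Let $U$ be the open ball of radius $\rho$ around the identity cocycle in $\mathcal Z$. The complement of $\mathcal W$ is meager. By Baire's theorem, some $\mathcal K_{B_0}$ therefore contains a nonempty open set $U'\subset U$.

Choose a shuffle $G_0$ with $\partial G_0\in U'$, and put $G=G_0g_N$. For large $N$ we have $\partial G\in U'$, and so $|G|<\rho$. By (16), $\partial(GG')\in U'$ whenever $|G'|$ is small enough. Hence $\psi^G$ is stable. Finally, (15) gives
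$$\langle\psi_n^G,h\rangle=\sum_\pi\mathbb E\big[\psi^{G_0}_{\pi n}\,h\,\mathbf 1\{g_N=\pi\}\big]\ \longrightarrow\ \langle\bar\psi,h\rangle$$
for each test function $h$. A sufficiently large $N$ meets all the requirements. ∎

## Appendix F: Proof of Theorem 5 and Corollary 1

The excess loss is at most one. By enlarging $C$, we may therefore assume that $m$ is large enough for $\lambda\le m/16$. For $l\le\bar k$, the definition of $\bar k$ gives
$$\|P_l\Pi_iw\|_*=\sup_{g\in V_l,\ \|g\|_*\le1}\frac{\langle w,g\rangle_i}m\le\frac2m\|w\|_i,\qquad s_l(w)^2\le\frac4m\|w\|_*^2. \tag{17}$$

Fix $k\le B$. Let $E$ be the event that all $m+1$ input windows satisfy the inequalities in the definition of $p_k$. Then $\mathbb P(E^c)\le(m+1)p_k$, and $\bar k\ge k$ on $E$. Write
$$r_l=\|P_lY-\Phi^*\|_*,\qquad n_l=\|P_l\xi\|_*,\qquad \hat s_l=s_l(Y-P_lY).$$
On $E$, comparing the selection criterion at $\hat l$ and at $k$ gives
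$$r_{\hat l}^2\le r_k^2+2\langle\xi,P_{\hat l}Y-P_kY\rangle_*+\lambda\hat s_k^2-\lambda\hat s_{\hat l}^2 .$$
Since the spaces are nested, the middle term is at most
$$2\max(n_{\hat l},n_k)(r_{\hat l}+r_k)\le8n_{\hat l}^2+8n_k^2+\tfrac14(r_{\hat l}^2+r_k^2).$$
By (17) and the triangle inequality,
$$\tfrac12s_l(\xi)^2-\tfrac4mr_l^2\le\hat s_l^2\le2s_l(\xi)^2+\tfrac8mr_l^2 .$$
Combining these bounds with $\lambda\le m/16$ yields
$$\tfrac12r_{\hat l}^2\le\tfrac74r_k^2+8n_k^2+2\lambda s_k(\xi)^2+8\max_{l\le\bar k}\big(n_l^2-16\ln(2m)\,s_l(\xi)^2\big)_+. \tag{18}$$

Condition on the entire input signals $X^0,\dots,X^m$. This fixes $E$, $\bar k$, and the projections. The vectors $z_i=\frac m2P_{\bar k}\Pi_i\xi$ are then independent and centered, and they have norm at most one by (17). By Lemma 3, the last term of (18) has expectation at most $C/m^2$.

The same independence gives
$$\mathbb E[n_k^2\mathbf 1_E]=\mathbb E[s_k(\xi)^2\mathbf 1_E]\le\frac{2v_k}m,$$
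where the inequality uses $\|g\|^2\le2\|g\|_*^2$ for $g\in V_k$ on $E$. Let $g_k\in V_k$ attain $\mathcal A_k$. Then $r_k^2\le\|g_k-\Phi^*\|_*^2+n_k^2$, and the first term has expectation $\mathcal A_k$. Hence
$$\mathbb E[r_{\hat l}^2\mathbf 1_E]\le C\Big(\mathcal A_k+\frac{\ln(2m)}mv_k+\frac1{m^2}\Big).$$

On $E$, the difference $P_{\hat l}Y-g_k$ lies in $V_{\bar k}$. Therefore
$$\|P_{\hat l}Y-\Phi^*\|_0\le2r_{\hat l}+2\|g_k-\Phi^*\|_*+\|g_k-\Phi^*\|_0 .$$
Clipping does not increase this error, and it bounds the error by one on $E^c$. Taking expectations and applying (6) proves (8).

For the upper bound in Corollary 1, let the features enumerate the clipped CNNs with rational parameters, inserting zero features to respect the radius constraint. Then $\mathcal A_k\to0$ for every task. For fixed $k$, the ergodic theorem, applied to an orthonormal basis of $V_k$, gives $v_k\to0$ and $p_k\to0$ as $B\to\infty$. The bound follows from (8).

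For the lower bound, take $\sigma=1/2$ and add $1/2$ to the outputs. Apply Theorem 3 with $J=1$, $q=2m+2$, and $\epsilon=(25m)^{-2}$. Here $\kappa\ge1/(6m)$, so $2\sqrt\epsilon<\sigma\kappa$, and the right side of (7) exceeds $1/4$. Every learner therefore has a task on which it fails with probability above $1/4$ at infinitely many widths. At those widths its expected excess loss is at least $\epsilon/4=1/(2500m^2)$. ∎

## Appendix G: Proof of Lemma 3

**Lemma 3.** *Let $z_1,\dots,z_m$ be independent centered vectors of norm at most one in a Euclidean space. Let $P_l$ be the orthogonal projections onto a finite increasing family of subspaces. Then, for an absolute constant $C$,*
$$\mathbb E\max_l\Big(\Big\|P_l\sum_iz_i\Big\|^2-16\ln(2m)\sum_i\|P_lz_i\|^2\Big)_+\le C .$$

*Proof.* Put $W_l=\|P_l\sum_iz_i\|^2$ and $S_l=\sum_i\|P_lz_i\|^2$. Both are nondecreasing in $l$, and $\mathbb EW_l=\mathbb ES_l\le m$. The levels with $\mathbb ES_l\le1$ contribute at most one to the expectation.

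Group the other levels by the condition $v/2<\mathbb ES_l\le v$, where $v=2,4,8,\dots$ and $v<2m$. For a nonempty group, let $W$ be its last $W_l$ and let $S$ be its first $S_l$. The group contributes at most
$$\mathbb E\big(W-4v\ln(2m)\big)_++\mathbb E\big[W\mathbf 1\{S<v/4\}\big]. \tag{19}$$

Bernstein's inequality in Hilbert space [19] states that a sum of independent centered vectors of norm at most one, with total second moment at most $v$, has norm at least $x$ with probability at most $2\exp(-x^2/(2v+2x/3))$. Hence
$$\mathbb P(W\ge y)\le2e^{-y/(4v)}+2e^{-3\sqrt y/4}.$$
In particular, $\mathbb EW^2\le Cv^2$. Since $S$ is a sum of independent variables in $[0,1]$ with mean above $v/2$, Chernoff's bound gives $\mathbb P(S<v/4)\le e^{-v/16}$. Integrating the tail and applying the Cauchy–Schwarz inequality, we bound (19) by
$$\frac{4v}m+2\int_v^\infty e^{-3\sqrt y/4}\,dy+Cv\,e^{-v/32}.$$
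The sum of this expression over the powers of two below $2m$ is bounded by an absolute constant. ∎
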